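\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\bm{A}}
\newcommand{\G}{\bm{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\qr}{qr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tr}{tr}

\title{The Gradient Complexity of the Quantization Rate $1-n/d$:\\
Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
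\maketitle

\begin{abstract}
Ma and Xiao proved that, in a linear model with $n$ samples and $d>n$ parameters, every critical point of a piecewise-affine regularized loss has at most $n$ unquantized coordinates. We ask how many gradient evaluations it takes to reach this guarantee. For Gaussian least squares with $d/n$ fixed, relative loss $\eps$ alone costs $O(\log(1/\eps))$ evaluations. We show that relative loss $\eps$ with at most $n$ unquantized coordinates costs
\[
\exp\bigl(\sqrt{\log(1/\eps)}\bigr)
\]
evaluations, up to powers of $\log(1/\eps)$, for all small $\eps\ge\exp(-\frac1{16}\log^2n)$. The lower bound is unconditional. It covers every method that accesses the design through matrix-vector products, hence every regularizer and every schedule for its strength. The upper bound is attained by an explicit algorithm, whereas the proximal gradient method and its accelerated variant need a power of $1/\eps$ at the natural regularization strength. If $(1+\theta)n$ unquantized coordinates are allowed, the cost is the smaller of the displayed quantity and $1/\theta$, to the same precision.
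\end{abstract}

\section{Introduction}
Let $\cQ\subset\R$ be a discrete set of quantization values. A piecewise-affine regularizer (PAR) $\Psi$ with breakpoints $\cQ$ draws parameters towards $\cQ$ through the problem
\begin{equation}\label{eq:paro}
\min_{\x\in\R^d}\ f(\x)+\lambda\sum_{i=1}^d\Psi(x_i),
\qquad f(\x)=\frac1{2n}\norm{\A\x-\vb}^2 .
\end{equation}
Nonconvex and convex PARs were used to train quantized networks in \cite{proxquant,parq}. Ma and Xiao \cite{maxiao} studied the \textbf{quantization rate} $\qr(\x)$, the fraction of coordinates of $\x$ that lie in $\cQ$. They proved that every critical point of \eqref{eq:paro} has $\qr(\x)\ge1-n/d$ when $\A$ has a density and $\Psi$ has no zero slope. Since the proximal gradient method approaches critical points, they concluded that it finds highly quantized solutions efficiently.

The quantization rate is discontinuous, however, so a convergence rate for the objective does not say when the iterates become quantized. This leads to our question: \emph{how many gradient evaluations does any method need to produce a point with small loss and quantization rate $1-n/d$?}

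Earlier work treats neighboring questions. With full access to $\A$, a point with at most $n$ unquantized coordinates can be found by moving along kernel vectors, as in the argument of Beck and Fiala \cite{beckfiala}; see \cite{malysaab} for its use in quantization. For proximal methods, the time to identify the active breakpoints has been bounded in terms of a nondegeneracy margin of the limit point \cite{liang,nutini}. These are upper bounds for particular algorithms. Hardness results for sparse least squares \cite{natarajan,lin} concern worst-case matrices and rest on complexity assumptions.

The closest unconditional results are the matrix-vector lower bounds of \cite{simchowitz,braverman}, and the recent optimal bound $\Omega(\kappa\log(1/\eps))$ for linear systems with condition number $\kappa$ \cite{dem,shamir}. They concern a prescribed system. Our matrix has bounded condition number, and the method may decide adaptively which of exponentially many subsystems to solve. This freedom turns out to determine the answer. Our contributions are as follows.
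\begin{itemize}
\item \textbf{Lower bound.} Put $\ell=\sqrt{\log(1/\eps)}$. On a typical Gaussian instance, every method needs $\ell^{-10}e^{\ell}$ rounds of matrix-vector products to reach relative loss $\eps$ and rate $1-n/d$. This holds even if it is handed an exact unquantized solution and has unlimited computing power.
\item \textbf{Matching algorithm.} A method that alternates greedy selection with polynomial filtering needs at most $\ell^{7}e^\ell$ rounds. In comparison, the proximal gradient method and its accelerated variant, run with $\lambda\asymp\sqrt\eps$, need $\Omega(\eps^{-1/2})$ and $\Omega(\eps^{-1/4})$ iterations.
\item \textbf{Trade-off.} We determine the cost of every rate $1-(1+\theta)n/d$ with $0\le\theta\le1$.
\end{itemize}

We borrow several ideas. Conditioning a Gaussian matrix on past queries is standard \cite{simchowitz,braverman}. Excluding solutions near a reference point follows the overlap gap method \cite{gamarnik}, particularly its conditional form in \cite{mallarapu}, although we assume no stability of the algorithm. Our local estimate is in the spirit of no-gaps delocalization \cite{rv}. The selection step of the algorithm comes from stagewise orthogonal matching pursuit \cite{stomp}.

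Section~\ref{sec:main} gives the model and the main theorem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:alg} analyzes the algorithms. The standard facts (F1)--(F4) used in the proofs are stated in Appendix~\ref{app}.

\paragraph{Notations.} Bold letters denote vectors and matrices, and $\norm{\cdot}$ is the Euclidean or operator norm. For $S\subset[d]$, $\A_S$ consists of the columns indexed by $S$, and $\R^S$ is the corresponding coordinate subspace. The orthogonal projection onto a subspace $V$ is $\bm P_V$. We write $\nu(\x)=|\{i:x_i\notin\cQ\}|$, so that $\qr(\x)=1-\nu(\x)/d$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural.

\section{The cost of the quantization guarantee}\label{sec:main}
We use noiseless Gaussian regression, the model on which the guarantee was tested in \cite{maxiao}.

\begin{assumption}\label{ass}
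Fix $\alpha>1$ and $q>0$, and let $\ell_0=\ell_0(\alpha,q)$ be sufficiently large.
\begin{itemize}
\item \textbf{(Data)} $d=\lfloor\alpha n\rfloor$, $\A\in\R^{n\times d}$ is standard Gaussian, $\x^\star$ is independent of $\A$ and uniform on $[-1,1]^d$, and $\vb=\A\x^\star$.
\item \textbf{(Quantization values)} $\cQ$ is a finite or infinite set containing $0$, whose points are at least $q$ apart.
\item \textbf{(Accuracy)} $\ell:=\sqrt{\log(1/\eps)}$ satisfies $\ell_0\le\ell\le\frac14\log n$.
\end{itemize}
\end{assumption}

Constants $c,C>0$ depend only on $\alpha$ and $q$ and may change from line to line. The threshold $\ell_0$ is chosen last, and it also forces $n$ to be large. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in all other choices.

For $\theta\in[0,1]$, we call $\x$ an \textbf{$(\eps,\theta)$-solution} if
\[
f(\x)\le\eps f(\bm0)\qquad\text{and}\qquad\qr(\x)\ge1-(1+\theta)\frac nd .
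\]
For $\theta=0$ this is what \eqref{eq:paro} delivers in the limit. Indeed, suppose that the slopes of $\Psi$ are nonzero and at most $a_{\max}$ in absolute value. A critical point has $\norm{\nabla f(\x)}\le\lambda a_{\max}\sqrt d$, so (F1) gives $f(\x)\le C(\lambda a_{\max})^2f(\bm0)$ with probability $1-o(1)$. By \cite[Theorem~1]{maxiao}, all critical points are then $(\eps,0)$-solutions for the strength
\begin{equation}\label{eq:lambda}
\lambda=c\sqrt\eps/a_{\max}.
\end{equation}

A \textbf{$t$-round method}, with $t\ge1$, receives $\vb$. In each round it chooses $\vv$ and observes $\A\vv$, then chooses $\vu$ and observes $\A^\top\vu$. Its queries and its output are arbitrary measurable functions of the past and of a random seed. A gradient of $f$ costs one round, while proximal mappings and rounding are free. The model therefore contains the proximal gradient method and its accelerated variants for all regularizers. It also contains ADMM when the linear systems are solved by matrix-vector products.

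Let $t^\star(\eps,\theta)$ be the least $t$ for which some $t$-round method returns an $(\eps,\theta)$-solution with probability at least $1/2$.

\begin{theorem}[Gradient complexity of quantization]\label{thm:main}
Under Assumption~\ref{ass}, for every $\theta\in[0,1]$,
\[
\ell^{-10}\min\{e^{\ell},1/\theta\}\ \le\ t^\star(\eps,\theta)\ \le\ \ell^{7}\min\{e^{\ell},1/\theta\}.
\]
The same bounds hold if the method also receives $\x^\star$.
\end{theorem}

The theorem has the following consequences.
\begin{itemize}
\item \textbf{No dimension-free linear rate.} Gradient descent reaches loss $\eps f(\bm0)$ in $O(\log(1/\eps))$ rounds. No choice of regularizer adds the guarantee $1-n/d$ at a cost polynomial in $\log(1/\eps)$ and independent of the dimension.
\item \textbf{High accuracy.} For $\eps=1/n$, the cost is $\exp((1+o(1))\sqrt{\log n})$. Taking $\ell=\frac14\log n$ shows that exact interpolation with rate $1-n/d$ needs at least $n^{1/4}/\log^{10}n$ rounds.
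\item \textbf{The value of slack.} Allowing $\theta n$ extra unquantized coordinates, for a fixed $\theta>0$, restores a linear rate. Slack below $e^{-\ell}$ gains at most a power of $\ell$.
\item \textbf{The grid does not matter.} The answer is the same for $\cQ=\{0\}$, where the task is to find an $n$-sparse solution, and for $\cQ=q\mathbb Z$. In the latter case Kronecker's theorem shows that fully quantized points of arbitrarily small loss exist almost surely.
\end{itemize}

The rate has a simple informal explanation. When $n-m$ coordinates are free, releasing a well-chosen further coordinate removes a fraction of about $2\log(n/m)/m$ of the loss. Summing over $m$, the relative loss is about $\exp(-\log^2(n/m))$. It reaches $\eps$ at $m=ne^{-\ell}$, where the free columns have condition number about $e^\ell$. Theorems~\ref{thm:lower} and~\ref{thm:upper} below show that this cost is necessary and sufficient, and together they prove Theorem~\ref{thm:main}.

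Both proofs use one property of $\x^\star$. Put $\kappa_0=(\alpha-1)/8$. By Hoeffding's inequality there is $c_0>0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:far}
|\{i:\dist(x_i^\star,\cQ)\le c_0\}|\le\kappa_0n .
\end{equation}

\section{Lower bound for all matrix-vector methods}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{ass} holds, and put $\bar\theta=\max\{\theta,e^{-\ell}\}$. Fix a method that receives $\x^\star$ and uses $t\le n^{1/3}$ rounds. With probability $1-o(1)$, if its output $\x$ is an $(\eps,\theta)$-solution, then
\[
t\ge\ell^{-10}/\bar\theta\qquad\text{and}\qquad\nu(\x)\ge(1-\ell^8\bar\theta)n .
\]
\end{theorem}

Since $n^{1/3}\ge e^\ell$, this gives the lower bound in Theorem~\ref{thm:main}. The proof follows the distance from $\x-\x^\star$ to the span of the queries made so far. This distance must pass through every scale. At each scale, a local estimate restricts how the unquantized coordinates can cluster near $\cQ$. These restrictions force the method to use up almost all of its unquantized coordinates before the last scale. At that scale the distance can then shrink only slowly.

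Both conclusions are trivial if $\bar\theta\ge\ell^{-8}$, so assume $\bar\theta<\ell^{-8}$. Throughout this section,
\[
k=\lceil\bar\theta n\rceil,\qquad N=n-k,\qquad
\sigma=\sqrt\eps\,e^{2\ell},\qquad r_-=\sqrt\eps\,e^{3\ell},\qquad r_+=e^{-\ell}.
\]
Note that $n^{3/4}\le ne^{-\ell}\le k\le2n/\ell^8$.

\subsection{A local estimate}
A \emph{marked point} is a pair $(\x,S)$ with $|S|=n+k$ and $x_i\in\cQ$ for all $i\notin S$. With $w_i=\dist(x_i,\cQ)$, define for $r\ge\sigma$
\[
D(r)=|\{i\in S:w_i\le r\}|,\qquad
\Phi(r)=\sum_{i\in S:\,w_i\le r}\log\frac r{\max\{w_i,\sigma\}}
=\int_\sigma^rD(s)\frac{ds}s .
\]

\begin{proposition}\label{prop:local}
Fix $\x'\in\R^d$ and a unit vector $\vv$, and let $\G\in\R^{N\times d}$ be standard Gaussian. With probability at least $1-e^{-2k}$, the following holds for all marked points $(\x,S)$ and all $r\in[r_-,r_+]$. If
\begin{equation}\label{eq:hyp}
\norm{\G(\x-\x')}\le\ell n\sqrt\eps
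\qquad\text{and}\qquad
\frac{r\sqrt n}{\ell^2}\le\norm{\x-\x'}\le\frac{r\sqrt n}{\ell},
\end{equation}
then, writing $D=D(r)$ and reading $0\log(1/0)$ as $0$,
\begin{align}
\Phi(r)&\le D\log(\ell^5d/D)+C\ell^2k,\label{eq:profile}\\
\langle\vv,\x-\x'\rangle^2&\le C\ell^2\,\frac{D+k}n\,\norm{\x-\x'}^2.\label{eq:speed}
\end{align}
\end{proposition}

The coefficient $1$ of the first term in \eqref{eq:profile} produces the exact exponent in Theorem~\ref{thm:main}. To obtain it, we use a weighted union bound that pays only once for the locations of the small $w_i$.

\begin{proof}
Let $\z\in\cQ^d$ be a nearest point to $\x'$, and put $\bm\delta=\x'-\z$.

\emph{Step 1: nets for approximate kernels.}
For each $J\subset[d]$ with $n+k\le|J|\le n+2k$, let $E_J=\R^J+\operatorname{span}(\bm\delta)$. The restriction of $\G$ to $E_J$ is standard Gaussian, and its singular values dominate those of an $N\times N$ submatrix. By (F2), its largest $N-k$ singular values are at least $ck/\sqrt n$. This holds for all $J$ at once, except with probability $C2^de^{-ck^2}\le e^{-3k}$.

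Let $K_J$ be the orthogonal complement in $E_J$ of the top $N-k$ right singular vectors. It is a uniformly random subspace of $E_J$ of dimension at most $4k+1$. On the event above, every $\y\in E_J$ with $\norm{\G\y}\le\ell n\sqrt\eps$ satisfies
\[
\dist(\y,K_J)\le C\ell e^\ell\sqrt{\eps n}\le\sigma\sqrt k/2 .
\]
Fix a $(\sigma\sqrt k/2)$-net of nonzero points in the ball of radius $\sqrt n$ in $\R^{\dim K_J}$, of size at most $e^{3\ell^2k}$. Map it into $K_J$ by a uniformly random linear isometry. Each image point $\Y$ is uniform on a sphere of deterministic radius in $E_J$. Every $\y$ as above with $\norm\y\le\sqrt n$ lies within $\sigma\sqrt k$ of an image point.

\emph{Step 2: a weighted union bound.}
For $I\subset[d]$, put $\len(I)=\log\bigl((d+1)\binom d{|I|}\bigr)$, so that $\sum_Ie^{-\len(I)}=1$. We have
\begin{equation}\label{eq:len}
\len(I)\le m\log(ed/m)+\log(d+1)\quad\text{if }|I|\le m\le d,
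\qquad \len(I)\le2\ell(|I|+k).
\end{equation}
The second bound uses $k\ge ne^{-\ell}$.

Consider all tuples $(B,T,J,M,\Y)$ of the following form. The set $B$ is one of the at most $d+1$ sets $\{i:|\delta_i|>\tau\}$, $\tau\ge0$. The set $J$ is as in Step~1, and $\Y$ is one of its net points. Finally, $T\subset J$ has $|T|\le n$, and $M\subset[d]$ is arbitrary. Give the tuple the weight
\[
H=\len(T)+\len\bigl(J\triangle(B\cup T)\bigr)+\len(M)+4\ell^2k .
\]
Given $B$ and $T$, the symmetric difference determines $J$. Hence $\sum e^{-H}\le(d+1)e^{-\ell^2k}\le e^{-3k}$.

Let $h(s)=\mathbf 1\{|s|\le1\}/(|s|+\sigma)$, so that $\int h\le\ell^2$. For a fixed tuple, each of the inequalities
\begin{align}
\norm{\Y_M}^2&\le C(|M|+H)\norm\Y^2/n,\label{eq:u1}\\
\langle\vv,\Y\rangle^2&\le CH\norm\Y^2/n,\label{eq:u2}\\
\prod_{i\in T}h(Y_i+\delta_i)&\le e^H\bigl(C\ell^2\sqrt n/\norm\Y\bigr)^{|T|}\label{eq:u3}
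\end{align}
fails with probability at most $e^{-H}$. The first two follow from the concentration bound in (F3). The third follows from the density bound in (F3) and Markov's inequality. Thus, with probability at least $1-4e^{-3k}\ge1-e^{-2k}$, the event of Step~1 holds and all tuples satisfy \eqref{eq:u1}--\eqref{eq:u3}. The rest of the proof is deterministic.

\emph{Step 3: choosing the tuple.}
Suppose \eqref{eq:hyp} holds, and put $\y=\x-\x'$ and $\rho=\norm\y$. The set $X_1=\{i:|y_i|\ge q/4\}$ has at most $16\rho^2/q^2\le k$ elements. If $i\notin X_1$ and $w_i\le r$, the point of $\cQ$ nearest to $x_i$ is within $r+q/4<q/2$ of $x_i'$, so it equals $z_i$. Therefore
\begin{equation}\label{eq:w}
w_i=|y_i+\delta_i|\qquad\text{whenever }i\notin X_1\text{ and }w_i\le r .
\end{equation}
Take $J=S\cup X_1$. Outside $J$, \eqref{eq:w} gives $y_i=-\delta_i$, so $\y\in E_J$. Choose a net point with
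\begin{equation}\label{eq:near}
\norm{\y-\Y}\le\sigma\sqrt k\le\rho\sqrt{k/n}.
\end{equation}
The last inequality uses $\rho/\sqrt n\ge r_-/\ell^2\ge\sigma$. In particular $\rho/2\le\norm\Y\le2\rho$, and the set $X_2=\{i:|y_i-Y_i|>\sigma\}$ has at most $k$ elements.

Let $T_0=\{i\in S:w_i\le r\}$. Obtain $T$ from $T_0$ by deleting $X_1\cup X_2$ and at most $k$ further indices, so that $|T|\le n$. Then $|T|\le D$ and $|T_0\setminus T|\le3k$. Set
\[
B=\{i:|\delta_i|>r/2\},\qquad
M=(B\setminus J)\cup\bigl(S\setminus(B\cup T_0)\bigr).
\]
Every $i\in M$ has $|y_i|>r/2$. On the first part of $M$ this follows from $y_i=-\delta_i$, and on the second from $r<w_i\le|y_i|+|\delta_i|$. Moreover, $J\triangle(B\cup T)\subset M\cup X_1\cup(T_0\setminus T)$. By \eqref{eq:len},
\begin{equation}\label{eq:H0}
H\le\len(T)+4\ell|M|+5\ell^2k .
\end{equation}

\emph{Step 4: the two bounds.}
Combine \eqref{eq:u1}, \eqref{eq:near} and \eqref{eq:H0} with $\rho^2/n\le r^2/\ell^2$ and $\len(T)\le2\ell(D+k)$. This gives
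\[
\frac{r^2|M|}4\le\norm{\y_M}^2\le\frac{Cr^2}{\ell^2}(|M|+H)
\le Cr^2\Bigl(\frac{|M|+D}\ell+k\Bigr).
\]
Since $\ell$ is large, $|M|\le C(D/\ell+k)$. Substituting in \eqref{eq:H0} yields
\begin{equation}\label{eq:H}
H\le\len(T)+CD+C\ell^2k .
\end{equation}
Now \eqref{eq:speed} follows from \eqref{eq:u2}, \eqref{eq:near} and \eqref{eq:H}.

For $i\in T$, \eqref{eq:w} gives $|Y_i+\delta_i|\le w_i+\sigma\le1$, so $h(Y_i+\delta_i)\ge1/(3\max\{w_i,\sigma\})$. Since $\norm\Y\ge r\sqrt n/(2\ell^2)$, inequality \eqref{eq:u3} implies
\[
\sum_{i\in T}\log\frac r{\max\{w_i,\sigma\}}\le H+D\log(C\ell^4).
\]
Each index in $T_0\setminus T$ contributes at most $\ell^2$ to $\Phi(r)$. Finally, \eqref{eq:H} and the first bound in \eqref{eq:len}, with $m=D$, give \eqref{eq:profile}.
\end{proof}

\subsection{Combining the scales}

\begin{lemma}\label{lem:ode}
If a marked point satisfies \eqref{eq:profile} for every $r\in[r_-,r_+]$, then $D(r_-)\le C\ell^7k$.
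\end{lemma}

\begin{proof}
Put $s_1=\ell^2/2-3\ell-1$, so that $e^{-s_1}=er_-$. On $[\ell,s_1]$, define $\phi(s)=\Phi(e^{-s})/d$ and $p(s)=D(e^{-s})/d$. The function $\phi$ is Lipschitz, with $\phi'=-p$ almost everywhere and $\phi\le\ell^2$. Also,
\[
D(r_-)\le\Phi(er_-)=d\,\phi(s_1).
\]
We may assume $\phi(s_1)>\ell^3k/d$, since otherwise we are done. As $\phi$ is nonincreasing, \eqref{eq:profile} then gives, on the whole interval,
\begin{equation}\label{eq:ode}
(1-C/\ell)\,\phi\le p\log(\ell^5/p).
\end{equation}

Let $\psi=\log(\ell^7/\phi)$, so that $0\le\psi\le2\ell$. The right side of \eqref{eq:ode} increases with $p\in[0,1]$. If $p<\phi/\ell^2$, it is at most $\phi\psi/\ell^2\le2\phi/\ell$, contradicting \eqref{eq:ode}. Hence $p\ge\phi/\ell^2$, and so $\log(\ell^5/p)\le\psi$. Therefore
\[
(\psi^2)'=2\psi p/\phi\ge2(1-C/\ell)\qquad\text{almost everywhere.}
\]
Integration gives $\psi(s_1)^2\ge\ell^2-C\ell$. Thus $\psi(s_1)\ge\ell-C$, and $d\,\phi(s_1)\le C\ell^7de^{-\ell}\le C\ell^7k$.
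\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Add a first round that queries $\x^\star$, which reveals $\vb$, and a last round that queries $\x-\x^\star$. There are now $t'=t+2\le3t$ rounds. By Gram--Schmidt we may take the queries $\vv_1,\dots,\vv_{t'}$ to be orthonormal, replacing any redundant query by a new direction. Let $V_s$ and $U_s$ be the spans of the first $s$ queries to $\A$ and to $\A^\top$. Define
\[
\x_s=\x^\star+\bm P_{V_s}(\x-\x^\star),\qquad\rho_s=\norm{\x-\x_s}.
\]
The sequence $\rho_s$ is nonincreasing, and $\rho_{t'}=0$.

\emph{Step 1: a fresh Gaussian matrix in each round.}
Let $\mathcal F_s$ be generated by $\x^\star$, the seed and the first $s$ rounds. The next query $\vv_{s+1}$ is $\mathcal F_s$-measurable. Given $\mathcal F_s$, the block of $\A$ from $V_s^\perp$ to $U_s^\perp$ is standard Gaussian. This follows by induction, since each query reveals at most one column or row of the remaining block, in a basis determined by the past.

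The space $U_s+\A V_s$ has dimension at most $2s\le k$. Choose an $\mathcal F_s$-measurable $\bm O_s\in\R^{N\times n}$ whose rows are orthonormal and orthogonal to this space. With an independent standard Gaussian matrix $\G'$, put
\[
\G_s=\bm O_s\A\bm P_{V_s^\perp}+\G'\bm P_{V_s}.
\]
Given $\mathcal F_s$, the matrix $\G_s$ is standard Gaussian. Moreover,
\begin{equation}\label{eq:fresh}
\G_s(\x-\x_s)=\bm O_s\A(\x-\x_s)=\bm O_s(\A\x-\vb).
\end{equation}

The point $\x_s$ depends on later rounds, so we approximate it by a net. Let $\mathcal N_s$ be an $\mathcal F_s$-measurable $\sqrt{\eps n}$-net of the ball of radius $\ell^{t'}\sqrt n$ about $\x^\star$ in $\x^\star+V_s$. It can be chosen of size at most $(3\ell^{t'}/\sqrt\eps)^{t'}\le e^k$, because $t'\le3n^{1/3}$ and $k\ge n^{3/4}$.

By (F1) and a union bound, with probability $1-o(1)$ we have \eqref{eq:far}, $\norm\vb\le Cn$, and the following for all $s<t'$:
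\begin{itemize}
\item $\norm{\G_s}\le C\sqrt n$ and $\norm{\G_s\vv_{s+1}}\ge\sqrt n/2$;
\item the conclusion of Proposition~\ref{prop:local} holds for $(\G_s,\x',\vv_{s+1})$, for every $\x'\in\mathcal N_s$.
\end{itemize}
Work on this event, and suppose that $\x$ is an $(\eps,\theta)$-solution. Extend its set of unquantized coordinates to a set $S$ of size $n+k$. By \eqref{eq:fresh}, $\norm{\G_s(\x-\x_s)}\le Cn\sqrt\eps$.

\emph{Step 2: no scale is skipped.}
Write $\x-\x_s=\xi_s\vv_{s+1}+(\x-\x_{s+1})$, so that $\xi_s^2=\rho_s^2-\rho_{s+1}^2$. Applying $\G_s$ gives $|\xi_s|\sqrt n/2\le Cn\sqrt\eps+C\sqrt n\,\rho_{s+1}$. Hence, for a constant $C_1\ge1$,
\begin{equation}\label{eq:jump}
\rho_s\le C_1(\rho_{s+1}+\sqrt{\eps n}).
\end{equation}
Iterating from $\rho_{t'}=0$ shows that $\norm{\x_s-\x^\star}\le\rho_0\le(2C_1)^{t'}\sqrt n\le\ell^{t'}\sqrt n$. Thus $\x_s$ is within $\sqrt{\eps n}$ of some $\x_s'\in\mathcal N_s$.

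Call a round $s$ \emph{matched} to $r\in[r_-,r_+]$ if
\[
2r\sqrt n/\ell^2\le\rho_s\le r\sqrt n/(2\ell).
\]
In that case $s<t'$, and \eqref{eq:hyp} holds for $\G_s$ and $\x_s'$, since $\sqrt\eps\le r/\ell^2$.

Every $r$ has a matched round. Indeed, $\x$ has at least $d-n-k\ge2\kappa_0n$ quantized coordinates, so \eqref{eq:far} gives $\rho_0\ge c\sqrt n$. The first $s$ with $\rho_s\le r\sqrt n/(2\ell)$ is therefore positive. By \eqref{eq:jump}, it satisfies
\begin{equation}\label{eq:first}
\rho_s\ge\frac{r\sqrt n}{2C_1\ell}-\sqrt{\eps n}\ge\frac{4r\sqrt n}{\ell^2}.
\end{equation}

Thus \eqref{eq:profile} holds for every $r\in[r_-,r_+]$, and Lemma~\ref{lem:ode} gives $D(r_-)\le C\ell^7k$. The $n+k-\nu(\x)$ quantized coordinates in $S$ are all counted by $D(r_-)$. This proves the bound on $\nu(\x)$.

\emph{Step 3: the last scale is crossed slowly.}
Let $s$ be matched to $r_-$. Then $\eps n\le\rho_s^2k/n$, and \eqref{eq:speed} gives
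\[
\rho_s^2-\rho_{s+1}^2=\langle\vv_{s+1},\x-\x_s\rangle^2
\le2\langle\vv_{s+1},\x-\x_s'\rangle^2+2\eps n
\le C_2\ell^9\bar\theta\rho_s^2 .
\]
Let $s_0$ be the first such round, and suppose that $C_2\ell^9\bar\theta t'\le1/2$. By induction, $\rho_s^2\ge\rho_{s_0}^2/2$ for all $s_0\le s\le t'$, since \eqref{eq:first} ensures that these rounds remain matched. This contradicts $\rho_{t'}=0$. Hence $3t\ge t'>1/(2C_2\ell^9\bar\theta)$, which implies $t\ge\ell^{-10}/\bar\theta$.
\end{proof}

\section{Optimization algorithms}\label{sec:alg}

\subsection{An algorithm that matches the lower bound}
The algorithm starts at a point $\z\in\cQ^d$. We take $\z=\bm0$ or, if $\x^\star$ is known, a nearest point of $\cQ^d$ to $\x^\star$. In both cases $\y=\x^\star-\z$ satisfies $\dist(x_i^\star,\cQ)\le|y_i|\le|x_i^\star|\le1$.

Let $\pi(s)=1-sg(s)$ be a polynomial. To \emph{filter $\x$ on $S$ by $\pi$} is to add $\A_S^\top g(\A_S\A_S^\top)(\vb-\A\x)$ to $\x_S$. This costs $O(\deg\pi)$ rounds and multiplies the residual $\vb-\A\x$ by $\pi(\A_S\A_S^\top)$. We use the polynomials $\pi_{\mu,\eta}$ of (F4) with $\Lambda=(2+\sqrt\alpha)\sqrt n$. By (F1), $\norm\A\le\Lambda$ with probability $1-o(1)$.

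\paragraph{Parameters.} Starting from $m_0=\lfloor n/\ell^2\rfloor$, define
\[
h_j=\lceil m_j/\ell^2\rceil,\quad m_{j+1}=m_j-h_j,\quad k_j=\lfloor m_j/\ell\rfloor,\quad
\omega_j=\log\frac n{\ell^2m_j},\quad\Gamma_j=\Bigl(1+\frac3\ell\Bigr)h_jm_j .
\]
Let $j_*$ be the first index with $\omega_{j_*}\ge\ell+C_3$, where $C_3$ is fixed in the proof. For $j<j_*$ we have $h_j,k_j\ge n^{2/3}$, and $\Delta_j=\omega_{j+1}-\omega_j$ lies in $[\ell^{-2},2\ell^{-2}]$. In particular, $j_*\le2\ell^3$. Let $\pi_j=\pi_{\mu,\eta}$ with $\mu=ck_j/\sqrt n$ and $\eta=\sqrt{k_j/n}$, where $c$ is the constant in (F2).

Fix disjoint subsets of $[d]$: a set $S_0$ of size $n-m_0$, and pools $P_0,\dots,P_{j_*-1}$, each of size $\lfloor\kappa_0n/\ell^3\rfloor$. At least $2\kappa_0n$ coordinates remain unused.

\paragraph{Algorithm.} Set $\x^0=\z$. For $j=0,\dots,j_*-1$, let $\vr_j=\vb-\A\x^j$. Stop if $\vr_j=\bm0$. Otherwise put $\vu=\vr_j/\norm{\vr_j}$ and perform three steps.
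\begin{enumerate}
\item \emph{Select.} Let $T_j$ consist of the $h_j$ indices $i\in P_j$ with the largest $|(\A^\top\vu)_i|$. Let $\vs$ equal the sign of $\A^\top\vu$ on $T_j$ and zero elsewhere. Put $Z=\langle\A\vs,\vu\rangle$.
\item \emph{Move.} Add $\gamma\vs$ to $\x^j$, where $\gamma=\norm{\vr_j}Z/(Z^2+\Gamma_j)$.
\item \emph{Filter.} Filter the result on $S_j$ by $\pi_j$ to obtain $\x^{j+1}$. Set $S_{j+1}=S_j\cup T_j$.
\end{enumerate}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass} holds.
\begin{itemize}
\item \textbf{Without slack:} The algorithm uses at most $C\ell^6e^\ell$ rounds. With probability at least $0.9$, its output satisfies
\[
f(\x)\le\eps f(\bm0),\qquad\nu(\x)\le(1-\ell^{-3}e^{-\ell})n,\qquad
\norm{\x-\z}\le\ell^{12}\norm{\x^\star-\z}.
\]
\item \textbf{With slack:} If $e^{-\ell}\le\theta\le1$, a single filtering step finds an $(\eps,\theta)$-solution in $C\ell^2/\theta$ rounds, with probability $1-o(1)$.
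\end{itemize}
\end{theorem}

\begin{proof}
Since $\vr_0=\A\y$ and $\norm\y\le\norm{\x^\star}$, we have $\norm{\vr_0}\le2\norm\vb$ with probability $1-o(1)$. It therefore suffices to reduce the squared residual by the factor $\eps/4$.

For the second claim, fix $S$ of size $\min\{d,\lfloor(1+\theta)n\rfloor\}$. By (F1) and $\theta^2n\ge\sqrt n$, all $n$ singular values of $\A_S$ are at least $c\theta\sqrt n$ with probability $1-o(1)$. Filter $\z$ on $S$ with $\mu=c\theta\sqrt n$ and $\eta=\sqrt\eps/2$. We now prove the first claim.

\emph{Step 1: cost and support.}
By (F4), $\deg\pi_j\le C(n/k_j)\log(n/k_j)\le C\ell^4e^{\omega_j}$. Since $\Delta_j\ge\ell^{-2}$, these degrees sum to at most $C\ell^6e^\ell$. The output differs from $\z$ in at most $n-m_{j_*}$ coordinates, and $m_{j_*}\ge c\,ne^{-\ell}/\ell^2$. This gives the bound on $\nu(\x)$.

\emph{Step 2: the filters.}
Apply (F2) to every set of $n$ columns. Since $k_j^2\ge n^{4/3}$, a union bound shows that, with probability $1-o(1)$, each such submatrix has at most $k_j$ singular values below $ck_j/\sqrt n$, for every $j$.

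Extend $S_j$ by $m_j$ columns to a set of size $n$. This changes $\A_{S_j}\A_{S_j}^\top$ by a matrix of rank at most $m_j$. Hence $\A_{S_j}\A_{S_j}^\top$ has at most $m_j+k_j$ eigenvalues below $c^2k_j^2/n$. When also $\norm\A\le\Lambda$, the matrix $\bm F_j=\pi_j(\A_{S_j}\A_{S_j}^\top)$ satisfies
\begin{equation}\label{eq:filter}
\norm{\bm F_j}\le1,\qquad
\tr\bm F_j^2\le m_j+k_j+n\cdot\frac{k_j}n\le\Bigl(1+\frac2\ell\Bigr)m_j .
\end{equation}

\emph{Step 3: selection.}
Let $\mathcal H_j$ be generated by $\x^\star$, $\vr_0$ and the columns in $S_0\cup P_0\cup\dots\cup P_{j-1}$. Let $R$ index the other columns. Then $\vr_j$, $\bm F_j$ and $\bm\zeta=\A_R\y_R$ are $\mathcal H_j$-measurable. With $\hat\y=\y_R/\norm{\y_R}$, Gaussian conditioning lets us write
\begin{equation}\label{eq:cond}
\A_R=\frac{\bm\zeta\hat\y^\top}{\norm{\y_R}}+\G(\bm I-\hat\y\hat\y^\top),
\end{equation}
where $\G$ is standard Gaussian and independent of $\mathcal H_j$.

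Call stage $j$ \emph{regular} if \eqref{eq:filter} holds, $\norm{\y_R}\ge c_0\sqrt{\kappa_0n}$, and $\norm{\bm\zeta}\le\Lambda\norm{\y_R}$. This event is $\mathcal H_j$-measurable. By Step~2 and \eqref{eq:far}, all stages are regular with probability $1-o(1)$.

Condition on $\mathcal H_j$ at a regular stage, and put $\bm g=\G^\top\vu$. By \eqref{eq:cond}, $\A_R^\top\vu$ is a fixed vector plus $\bm g-\langle\bm g,\hat\y\rangle\hat\y$. Since $\max_i|\hat y_i|\le C/\sqrt n$, all entries of the last term are at most $1/\ell$ in absolute value, except with probability $2e^{-cn/\ell^2}$. For any shift $a\in\R$,
\[
\mathbb P\bigl(|a+g_i|\ge\sqrt{2\omega_j}+1/\ell\bigr)
\ge\mathbb P\bigl(g_i\ge\sqrt{2\omega_j}+1/\ell\bigr)\ge ce^{-\omega_j}/\sqrt\ell .
\]
These events are independent over $i\in P_j$, and their expected number is at least $cm_j/\ell^{3/2}\ge2h_j$. By Chernoff's bound,
\begin{equation}\label{eq:Z}
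Z^2\ge2\omega_jh_j^2,
\end{equation}
except with probability $e^{-h_j/4}+2e^{-cn/\ell^2}$. Hence the event $\mathcal E$ that all stages are regular and satisfy \eqref{eq:Z} has probability $1-o(1)$.

\emph{Step 4: decrease of the residual.}
Condition further on $\bm g$. This fixes $\vs$, $Z$ and $\gamma$, and leaves the law of $(\bm I-\vu\vu^\top)\G$ unchanged. By \eqref{eq:cond},
\[
\A\vs=Z\vu+\bm\mu+\bm\xi,\qquad
\bm\mu=\frac{\langle\y_R,\vs_R\rangle}{\norm{\y_R}^2}(\bm I-\vu\vu^\top)\bm\zeta,
\]
where $\bm\xi$ is centered Gaussian with covariance at most $h_j\bm I$. We have $\bm\mu\perp\vu$ and $\norm{\bm\mu}^2\le Ch_j^2\le h_jm_j/\ell$. Since $\vr_{j+1}=\bm F_j(\vr_j-\gamma\A\vs)$, inequality \eqref{eq:filter} gives
\begin{align*}
\mathbb E\bigl[\norm{\vr_{j+1}}^2\mid\mathcal H_j,\bm g\bigr]
&\le(\norm{\vr_j}-\gamma Z)^2+\gamma^2\bigl(\norm{\bm\mu}^2+h_j\tr\bm F_j^2\bigr)\\
&\le(\norm{\vr_j}-\gamma Z)^2+\gamma^2\Gamma_j
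=\frac{\norm{\vr_j}^2}{1+Z^2/\Gamma_j}.
\end{align*}
Now $h_j/m_j=1-e^{-\Delta_j}$ and $\omega_j\Delta_j\le C/\ell$. So \eqref{eq:Z} implies
\[
\log(1+Z^2/\Gamma_j)\ge(1-C/\ell)\,2\omega_j\Delta_j .
\]
Furthermore, $\sum_{i<j}2\omega_i\Delta_i=\omega_j^2-\omega_0^2-\sum_{i<j}\Delta_i^2\ge\omega_j^2-1$. Iterate the conditional bound, keeping the indicator that all earlier stages are regular and satisfy \eqref{eq:Z}. This yields
\begin{equation}\label{eq:decay}
\mathbb E\Bigl[\mathbf 1_{\mathcal E}\frac{\norm{\vr_j}^2}{\norm{\vr_0}^2}\Bigr]
\le\exp\bigl(-(1-C/\ell)(\omega_j^2-1)\bigr).
\end{equation}
The constant here does not depend on $C_3$, because we used only $\omega_j\le2\ell$. Choose $C_3$ so that the right side is at most $e^{-\ell^2-\ell}=\eps e^{-\ell}$ at $j=j_*$. By Markov's inequality, $\norm{\vr_{j_*}}^2\le\eps\norm{\vr_0}^2/4$, except with probability $4e^{-\ell}+o(1)$.

\emph{Step 5: displacement.}
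We have $\norm{\gamma\vs}\le\norm{\vr_j}/\sqrt{m_j}$. When $\norm\A\le\Lambda$, the residual before filtering therefore has norm at most $C\ell e^{\omega_j/2}\norm{\vr_j}$. The last bound in (F4) then gives
\[
\norm{\x^{j+1}-\x^j}\le C\ell^9e^{5\omega_j/2}\norm{\vr_j}/\sqrt n .
\]
By \eqref{eq:decay}, $\mathbb E[\mathbf 1_{\mathcal E}\norm{\vr_j}/\norm{\vr_0}]\le Ce^{-\omega_j^2/4}$. Also $\sum_je^{5\omega_j/2-\omega_j^2/4}\le C\ell^2$ and $\norm{\vr_0}\le\Lambda\norm\y$. Markov's inequality gives $\norm{\x-\z}\le\ell^{12}\norm\y$, except with probability $C/\ell+o(1)$.
\end{proof}

\subsection{Comparison with the proximal gradient method}
The proximal methods considered in \cite{maxiao} take the form
\[
\y^{t+1}=\x^t+\beta_t(\x^t-\x^{t-1}),\qquad
\x^{t+1}\in\mathbf{prox}_{\eta_t\lambda\Psi}\bigl(\y^{t+1}-\eta_t\nabla f(\y^{t+1})\bigr).
\]
We start at $\x^{-1}=\x^0=\bm0$ and allow $\eta_t\le1$. With probability $1-o(1)$, this covers all steps up to the inverse smoothness constant $n/\norm\A^2$.

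\begin{proposition}\label{prop:pg}
Suppose Assumption~\ref{ass} holds, and let $\Psi$ be any PAR whose slopes are at most $a_{\max}$ in absolute value. With probability $1-o(1)$, if $\x^t$ is an $(\eps,0)$-solution, then
\[
t\ge\frac c{\lambda a_{\max}}\quad\text{when }\beta_t\equiv0,
\qquad
t\ge\frac c{\sqrt{\lambda a_{\max}}}\quad\text{when all }\beta_t\in[0,1].
\]
\end{proposition}

At the strength \eqref{eq:lambda}, these bounds are $c\eps^{-1/2}$ and $c\eps^{-1/4}$, while the optimal cost is $\eps^{-o(1)}$ as $\eps\to0$.

\begin{proof}
Let $\bm P$ be the projection onto the row space of $\A$. By rotation invariance and concentration, we can couple $\bm P\x^\star$ with $\x^\star/\alpha+\tau\bm g$ so that they differ by $o(\sqrt n)$ with probability $1-o(1)$. Here $\bm g$ is standard Gaussian and independent of $\x^\star$, and $\tau^2=(\alpha-1)/(3\alpha^2)$. The latter vector has independent coordinates and satisfies \eqref{eq:far} with a smaller $c_0$. Thus $\norm{\x-\bm P\x^\star}\ge c\sqrt n$ whenever $\nu(\x)\le n$.

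If also $f(\x)\le\eps f(\bm0)$, then (F1) gives $\norm{\bm P\x-\bm P\x^\star}\le C\sqrt{\eps n}$. Hence every $(\eps,0)$-solution has $\norm{(\bm I-\bm P)\x}\ge c\sqrt n$.

Gradients lie in the row space, and a proximal step moves each coordinate by at most $2\lambda a_{\max}$. So the increments $e_t=\norm{(\bm I-\bm P)(\x^t-\x^{t-1})}$ satisfy $e_{t+1}\le\beta_te_t+2\lambda a_{\max}\sqrt d$. Summing bounds $\norm{(\bm I-\bm P)\x^t}$ by $2t\lambda a_{\max}\sqrt d$ without momentum, and by $2t^2\lambda a_{\max}\sqrt d$ with momentum.
\end{proof}

\section{Conclusion and future directions}
For Gaussian least squares, the quantization rate $1-n/d$ costs $\exp(\sqrt{\log(1/\eps)})$ gradient evaluations, up to powers of $\log(1/\eps)$. The result is asymptotic in $\eps$, and we have not optimized these powers. It concerns training loss and matrix-vector access, so it does not constrain methods that read and factorize $\A$. Three questions remain open.
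\begin{itemize}
\item \textbf{Exact solutions.} Our lower bound for exact interpolation is $n^{1/4-o(1)}$ rounds, while $n$ rounds reveal all of $\A$. Is the true cost linear in $n$?
\item \textbf{Optimal schedules.} Proposition~\ref{prop:pg} treats a fixed regularizer. Can the proximal gradient method attain the optimal cost with a nonconvex PAR that changes over time?
\item \textbf{Strong overparameterization.} We kept $d/n$ fixed. The dependence on a growing ratio $d/n$ would show how much faster larger models can be quantized.
\end{itemize}

\appendix
\section{Standard facts}\label{app}
All constants in this appendix are absolute.

\paragraph{(F1) Extreme singular values \cite{ds}.}
Let $N\le p$. With probability at least $1-2e^{-s^2/2}$, all $N$ singular values of an $N\times p$ standard Gaussian matrix lie in $[\sqrt p-\sqrt N-s,\ \sqrt p+\sqrt N+s]$.

\paragraph{(F2) Small singular values \cite{szarek}.}
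Let $1\le k\le N/2$. With probability at least $1-Ce^{-ck^2}$, an $N\times N$ standard Gaussian matrix has at most $k$ singular values below $ck/\sqrt N$.

\paragraph{(F3) Uniform points on a sphere.}
Let $\Y$ be uniform on the sphere of radius $a$ in $\R^p$. If $\bm L$ has rank at most $m$ and norm at most $1$, then for $H\ge1$,
\[
\mathbb P\bigl(\norm{\bm L\Y}^2>C(m+H)a^2/p\bigr)\le e^{-H}.
\]
This is concentration of the $1$-Lipschitz function $\norm{\bm L\Y}$, whose mean is at most $a\sqrt{m/p}$. Moreover, any $m\le p-2$ coordinates of $\Y$ have a joint density bounded by
\[
\frac{\Gamma(p/2)}{\pi^{m/2}\,\Gamma((p-m)/2)\,a^m}\le\Bigl(\frac{\sqrt p}a\Bigr)^m .
\]

\paragraph{(F4) Chebyshev filters.}
For $0<\mu\le\Lambda/2$ and $0<\eta\le1/2$, there is a polynomial $\pi=\pi_{\mu,\eta}$ of degree at most $C(\Lambda/\mu)\log(1/\eta)$ such that
\[
\pi(0)=1,\qquad|\pi|\le1\ \text{on }[0,\Lambda^2],\qquad|\pi|\le\eta\ \text{on }[\mu^2,\Lambda^2].
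\]
It is the Chebyshev polynomial of the interval $[\mu^2,\Lambda^2]$, normalized at $0$. The Markov brothers' inequality, applied to $\pi(s^2)$ on $[-\Lambda,\Lambda]$, gives
\[
|1-\pi(s^2)|/|s|\le4(\deg\pi)^2/\Lambda\qquad\text{for }0<|s|\le\Lambda .
\]
\end{document}
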